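# The Price of Uncoordinated Stepsizes in General Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much faster than $O(1/T)$ FedAvg can converge when its clients do not coordinate their stepsizes. We consider smooth convex losses that satisfy the strong growth condition with constant $\eta$, and local stepsizes that differ by a factor of at most $\kappa$. With $\tau$ local steps of size $1/L_i$, we prove that the last iterate after $T$ rounds has error $O(1/(\tau T)+1/T^{1+\theta})$, where $\theta>0$ depends only on $\kappa$ and $\eta$. The optimal exponent has a sharp threshold: it equals $1$ if and only if $\kappa\le(\eta+1)/(\eta-1)$. For each fixed $\kappa>1$, it is asymptotic to $\log\frac{\kappa}{\kappa-1}/(2\log\eta)$ as $\eta\to\infty$. Thus enough local steps always give a polynomial gain over $O(1/T)$. Above the threshold, however, the local rule $\alpha_i=1/L_i$ can be polynomially slower than giving every client the smallest of these stepsizes.

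## 1 Introduction

FedAvg (McMahan et al., 2017) saves communication by letting each client take several gradient steps between averaging rounds. It is natural to let each client also choose its own stepsize, since a client can estimate its own smoothness constant. Unequal local progress implicitly reweights the objective, which in general moves the solution (Wang et al., 2020). When the clients share a minimizer, reweighting leaves the solutions unchanged, and local stepsizes have been advocated in this setting (Mukherjee et al., 2023).

Liu, Wang & Wang (TMLR) study this setting under the strong growth condition. Building on Lee & Wright (2019), they prove $o(1/T)$ convergence for a common stepsize of order $1/(\tau L)$. For uncoordinated stepsizes $\alpha_i<1/L_i$, they prove $O(1/T)$ convergence of the averaged iterate and observe faster convergence in experiments. Neither guarantee improves with the number $\tau$ of local steps. A common minimizer alone cannot give such an improvement (Qin et al., 2022; Patel et al., 2024).

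This raises the following question. *Under strong growth, how far below $O(1/T)$ can local steps push the error, and does the answer depend on whether the stepsizes are coordinated?* One might expect a bounded stepsize ratio $\kappa$ to affect only constants. We show that it changes the exponent.

- For every $\kappa$ and $\eta$, we prove a last-iterate bound $O(1/(\tau T)+1/T^{1+\theta})$ with an explicit $\theta>0$. No momentum or drift correction is needed. As a consequence, $o(1/T)$ convergence holds for all stepsizes $\alpha_i\le 1/L_i$.

- We prove that the optimal exponent $\theta^*(\kappa,\eta)$ equals $1$ exactly when $\kappa\le(\eta+1)/(\eta-1)$. Above this threshold it is strictly smaller.

- For every fixed $\kappa>1$, we determine the asymptotics of $\theta^*$ as $\eta\to\infty$, including the leading constant. We also show that $\theta^*$ has order $1/(\kappa\log\eta)$ uniformly over $\kappa\ge2$ and $\eta\ge9$.

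## 2 Preliminaries

**Notations.** We write $\operatorname{avg}a_i=\frac1N\sum_{i=1}^Na_i$ and $u_+=\max\{u,0\}$. The $j$-th coordinate of $x$ is $[x]_j$, norms are Euclidean, and logarithms are natural. The Moreau envelope of a differentiable convex function $\psi$ is

$$M_\lambda\psi(x)=\min_p\Big\{\psi(p)+\frac{\|p-x\|^2}{2\lambda}\Big\},\qquad\lambda>0.$$

We use its standard properties (see Bauschke & Combettes, 2017). It is convex in $x$, and its minimizer $p$, called the proximal point, satisfies

$$x-p=\lambda\nabla\psi(p),\qquad \nabla M_\lambda\psi(x)=\nabla\psi(p),\qquad \partial_\lambda M_\lambda\psi(x)=-\tfrac12\|\nabla\psi(p)\|^2. \tag{1}$$

### 2.1 Problem Settings

The $N$ clients minimize $f=\operatorname{avg}f_i$ over $\mathbb R^d$. We use the three assumptions of Liu et al.

**Assumption 1.** *Each $\nabla f_i$ is $L_i$-Lipschitz. We put $L=\max_iL_i$.*

**Assumption 2.** *Each $f_i$ is convex, and $f$ has a minimizer $x^*$.*

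**Assumption 3** (strong growth; Schmidt & Le Roux, 2013)**.** *For some $\eta>1$, we have $\|\nabla f_i(x)\|\le\eta\|\nabla f(x)\|$ for all $i$ and $x$.*

By Assumption 3, every minimizer of $f$ minimizes every $f_i$.

## 3 Convergence under Uncoordinated Stepsizes

### 3.1 Algorithm Description

We allow both the stepsize and the number of local steps to depend on the client.

**Algorithm 1** (FedAvg with uncoordinated clients)

> **Input:** $\bar x(0)$, stepsizes $0<\alpha_i\le1/L_i$, and step counts $\tau_i\ge1$.
>
> For $t=1,2,\dots$:
> 1. Client $i$ starts from $\bar x(t-1)$ and applies $z\mapsto z-\alpha_i\nabla f_i(z)$ exactly $\tau_i$ times, obtaining $y_i(t)$.
> 2. The server sets $\bar x(t)=\operatorname{avg}y_i(t)$.

Let $\gamma=\min_i\alpha_i\tau_i$ and $R=\|\bar x(0)-x^*\|$. We measure the lack of coordination by a number $\kappa\ge1$ such that

$$w_i:=\alpha_i\tau_i/\gamma\in[1,\kappa]\quad\text{for all }i.$$

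For $\tau_i=\tau$ and $\alpha_i=1/L_i$, we have $\gamma=\tau/L$ and may take $\kappa=\max_iL_i/\min_iL_i$.

### 3.2 Convergence Analysis

Call $\theta\in(0,1]$ *admissible* if at least one of the following holds:

$$\text{(a)}\quad\theta\big((\kappa-1)(\eta-1)-1\big)<1,\qquad\qquad\text{(b)}\quad(\kappa-1)\eta^{2\theta}<\kappa. \tag{2}$$

Every sufficiently small $\theta>0$ is admissible. The value $\theta=1$ is admissible when $\kappa<(\eta+1)/(\eta-1)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\theta$ is admissible. There is a constant $C$, depending only on $(\kappa,\eta,\theta)$, such that Algorithm 1 satisfies*

$$f(\bar x(T))-f(x^*)\le CR^2\Big(\frac1{\gamma T}+\frac{L}{T^{1+\theta}}\Big)\qquad\text{for all }T\ge1. \tag{3}$$

*Proof.* See Appendix C. □

When $\gamma=\tau/L$, the first term is the rate of $\tau T$ steps of centralized gradient descent. The second term is the cost of communicating only $T$ times.

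Theorem 1 also removes the trade-off, described in Remark 2 of Liu et al., between large local stepsizes and $o(1/T)$ convergence.

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $f(\bar x(T))-f(x^*)=o(1/T)$ for every choice of $\alpha_i\in(0,1/L_i]$ and $\tau_i\ge1$.*

*Proof.* See Appendix C. □

To state the main step, define the nonnegative functions

$$\phi_i=\gamma\big(f_i-f_i(x^*)\big),\qquad h_i=w_i\phi_i,\qquad\phi=\operatorname{avg}\phi_i,\qquad h=\operatorname{avg}h_i.$$

The algorithm makes progress on the reweighted loss $h$, whereas strong growth is assumed only for $\phi$. The next lemma shows that the clients' models can nevertheless be replaced by one nearby model with almost no increase in reweighted loss.

**Lemma 1.** *Let $\theta$ be admissible. There is $C_1=C_1(\kappa,\eta,\theta)\ge2$ with the following property. For all $T\ge1$, all $\Lambda\ge C_1T^{1-\theta}$, and all points $y_1,\dots,y_N$ with mean $x$,*

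$$\Big(1-\frac\Lambda T\Big)M_\Lambda h(x)\le\operatorname{avg}h_i(y_i)+\frac14\operatorname{avg}\|y_i-x\|^2. \tag{4}$$

The proof is in Appendix B. It shows that a defect in (4) must grow polynomially as the Moreau parameter increases. The defect is also bounded at every scale, so it must have been small initially. This adapts the hole-filling idea of Widman (1971), and the resulting exponent is analogous to that of Meyers (1963) in elliptic regularity.

We then use $M_\Lambda h$ as a potential function, in the spirit of Davis & Drusvyatskiy (2019). To reach the last iterate, we combine a dyadic comparison of client disagreements with the suffix-averaging argument of Shamir & Zhang (2013).

**Remark 1.** The proofs in this section use only the weaker condition $\operatorname{avg}\|\nabla f_i\|^2\le\eta^2\|\nabla f\|^2$. Our hard instances satisfy Assumption 3 itself. All our results therefore hold for either form of strong growth.

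## 4 Lower Bounds and the Optimal Exponent

### 4.1 Instance Description

The hard instance is a chain of smoothed hinge losses. For $c>0$, let $\ell_c$ be the convex function with $\ell_c(0)=0$ and $\ell_c'(u)=\min\{u_+,c\}$. Fix parameters

$$\rho>2,\qquad\omega>1,\qquad\frac{\omega}{\omega-1}<b\le\rho, \tag{5}$$

and put $q=b/\rho$ and $c_j=\omega(1-1/b)q^j$. For $n\ge1$ and $\Gamma>0$, define two functions of the coordinates $[x]_0,\dots,[x]_n$:

$$A(x)=\frac\Gamma2([x]_0)_+^2+\sum_{j=1}^n\ell_{c_j}([x]_j),\qquad B(x)=\sum_{j=0}^{n-1}\ell_{q^j}\Big(\frac{[x]_{j+1}}\rho-[x]_j\Big). \tag{6}$$

Both are convex and nonnegative, and both vanish at $0$.

The global loss will be a multiple of $A+B$, and the reweighted loss a multiple of $A+\omega B$. Where all hinges are saturated, $\nabla(A+\omega B)$ vanishes in coordinates $1,\dots,n-1$. The clients then keep disagreeing while the server model hardly moves. The next lemma shows that the unweighted gradient admits no comparable cancellation.

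**Lemma 2.** *For all $n$, $\Gamma$ and $x$,*

$$\|\nabla B(x)\|\le K\|\nabla(A+B)(x)\|,\qquad K=\frac{\rho+1}{\rho-2}\max\Big\{1,\frac{\rho}{(\omega-1)b-\omega}\Big\}.$$

*Proof.* See Appendix D. □

### 4.2 Convergence Analysis

**Theorem 2.** *Fix $\kappa\ge1$ and $\eta>1$. Let $\theta$ be either of the following:*

1. *$\theta=1$;*
2. *$\theta=\log b/\log(\rho^2/b)$, where (5) holds, $\omega=1+(\kappa-1)\mu$ for some $\mu\in(0,1]$, and $1+2\mu K<\eta$.*

*Then there are $c>0$ and $N$ with the following property. For all $L>0$ and all integers $T,\tau\ge1$, there are an initial point and $N$ losses satisfying Assumptions 1–3, with exact smoothness constants $L_i\in\{L,L/\kappa\}$, for which Algorithm 1 with $\alpha_i=1/L_i$ and $\tau_i=\tau$ gives*

$$f(x)-f(x^*)\ge\frac{cLR^2}{T^{1+\theta}}>0\qquad\text{for every }x\in\operatorname{conv}\{\bar x(1),\dots,\bar x(T)\}.$$

*Proof.* See Appendix E. □

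Let $\theta^*(\kappa,\eta)$ be the supremum of the exponents $\theta$ for which (3) holds on all instances, with a constant depending only on $(\kappa,\eta,\theta)$. Theorems 1 and 2 together give our main result.

**Theorem 3.** *For all $\kappa\ge1$ and $\eta>1$, we have $0<\theta^*(\kappa,\eta)\le1$. Moreover:*

1. *$\theta^*(\kappa,\eta)=1$ if and only if $\displaystyle\kappa\le\frac{\eta+1}{\eta-1}$.*
2. *For every fixed $\kappa>1$, $\displaystyle\lim_{\eta\to\infty}\theta^*(\kappa,\eta)\log\eta=\frac12\log\frac\kappa{\kappa-1}$.*
3. *For $\kappa\ge2$ and $\eta\ge9$, $\displaystyle\frac1{2\kappa\log\eta}\le\theta^*(\kappa,\eta)\le\frac{15}{\kappa\log\eta}$.*

*Proof.* See Appendix F. □

**Remark 2.** Above the threshold, take an instance from Theorem 2 with $\theta<1$ and $\tau\ge T$. The local stepsizes $1/L_i$ give error $\Omega(LR^2/T^{1+\theta})$. On the same instance, the common stepsize $1/L$ gives $O(LR^2/T^2)$, by Theorem 1 with $\kappa=1$. Raising some clients' stepsizes to their individually safe values can therefore multiply the error by $\Omega(T^{1-\theta})$. This worst-case effect concerns long local training, so it is compatible with the gains that Liu et al. observe for small $\tau$.

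### 4.3 Comparison with Existing Results

Table 1 lists the closest results for FedAvg with constant stepsizes. To our knowledge, neither the bound (3) nor a dependence of the convergence exponent on the stepsize ratio has been established before.

**Table 1:** Convex rates with exact gradients, $\tau$ local steps and $T$ rounds. The factor $LR^2$ and constants depending on $\kappa,\eta,\theta$ are omitted.

| Assumption | Result | Stepsize | Rate |
|---|---|---|---|
| Common minimizer | Qin et al. (2022) | common, $1/(2L)$ | $\Theta(1/T)$ |
| Common minimizer, Hessian dissimilarity $\delta$ | Patel et al. (2026) | common | $\Omega\big(\frac1{\tau T}+\min\{\frac1T,\frac{\delta}{L\sqrt T}\}\big)$ |
| Strong growth | Karimireddy et al. (2020) | common, $O(1/(\tau L))$ | $O(1/T)$ |
| Strong growth | Liu et al., Theorem 1 | common, $O(1/(\tau L))$ | $o(1/T)$ |
| Strong growth | Liu et al., Theorem 2 | local, below $1/L_i$ | $O(1/T)$ |
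| Strong growth, $\kappa<\frac{\eta+1}{\eta-1}$ | This paper | local, $1/L_i$ | $O\big(\frac1{\tau T}+\frac1{T^2}\big)$ |
| Strong growth, any $\kappa$ | This paper | local, $1/L_i$ | $O\big(\frac1{\tau T}+\frac1{T^{1+\theta}}\big)$ for $\theta<\theta^*$ |

Qin et al. (2022) also obtain $O(1/(\tau T))$ under an additional assumption: for arbitrary local models, the average local suboptimality is at least a fixed multiple of the suboptimality of their mean. Lemma 1 is a substitute for that assumption that follows from strong growth.

Moreau envelopes of the *local* losses appear in the analysis of extrapolated FedProx (Anyszka et al., 2024) and in accelerated methods for identically distributed workers (Novoselov et al., 2026). Those works analyze different algorithms, and our potential is the envelope of the reweighted *global* loss.

## 5 Conclusion

Under strong growth, long local training makes FedAvg polynomially faster than $O(1/T)$ for every bounded stepsize ratio. Lack of coordination costs nothing in the exponent up to $\kappa=(\eta+1)/(\eta-1)$, and lowers it beyond that point.

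Above the threshold, we have determined $\theta^*$ asymptotically and, for $\kappa\ge2$ and $\eta\ge9$, up to an absolute factor. Its exact value for finite $\eta$ remains open. At the threshold, we prove (3) for every $\theta<1$ but do not decide whether it holds for $\theta=1$. All our results assume exact gradients and full participation.

## References

W. Anyszka, K. Gruntkowska, A. Tyurin, and P. Richtárik. Tighter performance theory of FedExProx. arXiv:2410.15368, 2024.

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

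C.-P. Lee and S. Wright. First-order algorithms converge faster than $O(1/k)$ on convex problems. *ICML*, 2019.

J. Liu, Z. Wang, and Y. Wang. Achieving faster than $O(1/t)$ convergence in general convex federated learning. *Transactions on Machine Learning Research*, OpenReview Dae3jVdPod.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 1963.

S. Mukherjee, N. Loizou, and S. U. Stich. Locally adaptive federated learning. arXiv:2307.06306, 2023.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

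K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 1971.

## A Supporting Lemmas

Let $S_i$ be the map formed by the $\tau_i$ local steps of client $i$. The first lemma is standard.

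**Lemma 3.** *The map $S_i$ is nonexpansive. For all $x$ and $p$,*

$$\|S_ix-p\|^2+2h_i(S_ix)\le\|x-p\|^2+2h_i(p).$$

*Proof.* Each step $z^+=z-\alpha_i\nabla f_i(z)$ is nonexpansive because $\nabla f_i$ is $1/L_i$-cocoercive. Smoothness gives $f_i(z^+)\le f_i(z)-\frac{\alpha_i}2\|\nabla f_i(z)\|^2$. Together with convexity, this yields

$$\|z^+-p\|^2\le\|z-p\|^2-2\alpha_i\big(f_i(z^+)-f_i(p)\big).$$

Sum over the local steps and use that $f_i$ does not increase along them. □

**Lemma 4.** *For all $s>0$ and all points $x,z_1,\dots,z_N$,*

$$M_{\eta^2s}\phi(x)\le\operatorname{avg}\Big\{\phi_i(z_i)+\frac{\|z_i-x\|^2}{2s}\Big\}.$$

*Proof.* For any $p$, convexity and Young's inequality give

$$\phi_i(z_i)+\frac{\|z_i-x\|^2}{2s}\ge\phi_i(p)+\langle\nabla\phi_i(p),x-p\rangle-\frac s2\|\nabla\phi_i(p)\|^2. \tag{7}$$

Let $\lambda=\eta^2s$ and let $p$ be the proximal point of $M_\lambda\phi(x)$. By (1) and Assumption 3, the average of the right side is at least $\phi(p)+\frac\lambda2\|\nabla\phi(p)\|^2=M_\lambda\phi(x)$. □

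## B Proof of Lemma 1

Let $W$ be the right side of (4), and put

$$Z=M_\Lambda h(x),\qquad\nu=\|\nabla M_\Lambda h(x)\|,\qquad P=Z+\tfrac12\Lambda\nu^2,\qquad\delta=P-W.$$

If $\delta\le0$, then $Z\le W$ and (4) holds. Assume from now on that $\delta>0$.

Since $h\ge0$, we have $Z\ge\Lambda\nu^2/2$, and hence $P\le2Z$. The tangent plane of $h$ at the proximal point of $Z$ gives

$$h(p)\ge P-\nu\|p-x\|\qquad\text{for all }p. \tag{8}$$

Set $u_i=\phi_i(y_i)+\|y_i-x\|^2/(4\kappa)$ and $\bar u=\operatorname{avg}u_i$. Then $\bar u\le\operatorname{avg}w_iu_i\le W$. For $\lambda\ge2\kappa\eta^2$, define

$$J(\lambda)=\delta+\bar u-M_\lambda\phi(x).$$

Lemma 4 with $s=2\kappa$ shows that $0\le M_\lambda\phi(x)\le\bar u$. Therefore

$$\delta\le J(\lambda)\le P. \tag{9}$$

Let $p$ be the proximal point of $M_\lambda\phi(x)$ and let $g=\nabla\phi(p)$. By (1), $x-p=\lambda g$ and $J'(\lambda)=\|g\|^2/2$. We derive one growth inequality for each condition in (2).

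**A differential inequality.** Put $\chi=(\kappa-1)(\eta-1)/2$ and $r_i=\langle\nabla\phi_i(p),g\rangle$. We have $\operatorname{avg}r_i=\|g\|^2$ and $\operatorname{avg}|r_i|\le\eta\|g\|^2$. Hence $\operatorname{avg}(-r_i)_+\le\frac{\eta-1}2\|g\|^2$, and

$$\operatorname{avg}(w_i-1)r_i\ge-\chi\|g\|^2.$$

Apply (7) with $z_i=y_i$ and $s=2\kappa$, multiply by $w_i-1\ge0$, and average. This gives

$$W-\bar u\ge h(p)-\phi(p)-(\chi\lambda+\kappa^2\eta^2)\|g\|^2.$$

Substituting (8) and $\phi(p)=M_\lambda\phi(x)-\lambda\|g\|^2/2$, we obtain

$$J(\lambda)\le\big((2\chi-1)\lambda+2\kappa^2\eta^2\big)J'(\lambda)+\nu\lambda\sqrt{2J'(\lambda)}. \tag{10}$$

**An inequality between two scales.** Put $v_i=\phi_i(p)+\|p-x\|^2/(2\lambda)$, so that $\operatorname{avg}v_i=M_\lambda\phi(x)$. By (8) and $w_i\ge1$,

$$\operatorname{avg}w_iv_i\ge h(p)+\frac{\|p-x\|^2}{2\lambda}\ge P-\frac{\lambda\nu^2}2.$$

Apply Lemma 4 with $s=\lambda$, choosing $z_i=y_i$ if $u_i\le v_i$ and $z_i=p$ otherwise. Since $\lambda\ge2\kappa$, it gives $M_{\eta^2\lambda}\phi(x)\le\operatorname{avg}\min\{u_i,v_i\}$.

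Considering the two signs of $v_i-u_i$ and using $1\le w_i\le\kappa$, we have

$$w_i(v_i-u_i)\le\kappa v_i-u_i-(\kappa-1)\min\{u_i,v_i\}.$$

Averaging gives $\delta-\lambda\nu^2/2\le\kappa M_\lambda\phi(x)-\bar u-(\kappa-1)M_{\eta^2\lambda}\phi(x)$. Equivalently,

$$\kappa J(\lambda)\le(\kappa-1)J(\eta^2\lambda)+\frac{\lambda\nu^2}2. \tag{11}$$

**Choosing a scale.** Fix $\lambda_0\ge2\kappa\eta^2$, depending only on $(\kappa,\eta,\theta)$. If (2a) holds, take $\lambda_0$ large enough that

$$a:=\theta(2\chi-1)_++2\kappa^2\eta^2/\lambda_0<1.$$

By (9), the function $J(\lambda)/\lambda^\theta$ attains its maximum on $[\lambda_0,\infty)$. At a maximizer $\lambda$,

$$\lambda J'(\lambda)\le\theta J(\lambda),\qquad J(\eta^2\lambda)\le\eta^{2\theta}J(\lambda).$$

Under (2a), inequality (10) then gives $(1-a)J(\lambda)\le\nu\sqrt{2\lambda J(\lambda)}$. Under (2b), inequality (11) gives $(\kappa-(\kappa-1)\eta^{2\theta})J(\lambda)\le\lambda\nu^2/2$. In both cases, $\lambda_0J(\lambda)/\lambda\le C_0\nu^2$ for a constant $C_0=C_0(\kappa,\eta,\theta)\ge1$.

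Using (9), the choice of $\lambda$, and the inequality $X^\theta Y^{1-\theta}\le X+Y$, we conclude that

$$\delta\le J(\lambda_0)\le\Big(\frac{\lambda_0J(\lambda)}\lambda\Big)^\theta J(\lambda)^{1-\theta}\le(C_0\nu^2)^\theta P^{1-\theta}\le C_0T^{1-\theta}\nu^2+T^{-\theta}P.$$

Set $C_1=2C_0$. If $\Lambda\ge C_1T^{1-\theta}$, the last expression is at most $\Lambda\nu^2/2+(\Lambda/T)Z$. Since $\delta=Z+\Lambda\nu^2/2-W$, this proves (4). □

## C Proof of Theorem 1 and Corollary 1

Write $x_t=\bar x(t)$. For $t\ge1$, let $e_t=(y_i(t)-x_t)_{i\le N}$, equipped with the norm $\|e\|^2=\operatorname{avg}\|e_i\|^2$. Put

$$U_t=\operatorname{avg}h_i(y_i(t)),\qquad V_t=\|e_t\|^2,\qquad W_t=U_t+V_t/4.$$

Smoothness and the inequality $\|\nabla f_i\|^2\le2L_i(f_i-f_i(x^*))$ give

$$f_i(x)-f_i(x^*)\le2\big(f_i(y)-f_i(x^*)\big)+L_i\|x-y\|^2\qquad\text{for all }x,y.$$

Consequently,

$$f(x_T)-f(x^*)\le2U_T/\gamma+LV_T. \tag{12}$$

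We use Lemma 3 in three ways. Averaging it with a common point $p$ gives

$$\|x_t-p\|^2+2W_t+V_t/2\le\|x_{t-1}-p\|^2+2h(p). \tag{13}$$

Using $p=y_i(s)$ for client $i$ gives $\|x_t-x_s\|^2+2U_t\le\|x_{t-1}-x_s\|^2+V_s+2U_s$. Summing over $s<t\le s+m$ yields

$$\|x_{s+m}-x_s\|^2\le mV_s+2\sum_{k=1}^m(U_s-U_{s+k}). \tag{14}$$

Finally, nonexpansiveness gives

$$\|x_{t+m}-x_t\|^2+\|e_{t+m}-e_t\|^2\le\|x_{t+m-1}-x_{t-1}\|^2. \tag{15}$$

If $\theta=1$, put $\theta'=1$. Otherwise fix an admissible $\theta'>\theta$, which exists because the inequalities in (2) are strict. Let $\Lambda$ be the least power of two that is at least $C_1(\kappa,\eta,\theta')T^{1-\theta'}$. In both cases,

$$\Lambda\log^3(2\Lambda)\le C_2T^{1-\theta} \tag{16}$$

for some $C_2=C_2(\kappa,\eta,\theta)$.

If $T<16\Lambda$, then $T$ is bounded in terms of $(\kappa,\eta,\theta)$. Inequality (13) with $p=x^*$ gives $2U_T+V_T\le R^2$, and (3) follows from (12).

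Assume now that $T\ge16\Lambda$. Set

$$\varepsilon=\Lambda/T,\qquad t_0=\lfloor T/4\rfloor,\qquad Z_t=M_\Lambda h(x_t),\qquad\Xi=\Lambda R^2/T^2.$$

Lemma 1 states that $W_t\ge(1-\varepsilon)Z_t$. Below, $\lesssim$ hides only absolute constants.

**Step 1: the potential.** Let $\lambda\ge\Lambda$. In (13), take $p$ to be the proximal point of $M_{\lambda+1}h(x_{t-1})$, divide by two, and add $\lambda h(p)$ to both sides. Since $W_t\ge(1-\varepsilon)M_\lambda h(x_t)$, we get

$$(\lambda+1-\varepsilon)M_\lambda h(x_t)+V_t/4\le(\lambda+1)M_{\lambda+1}h(x_{t-1}). \tag{17}$$

We have $(\lambda+1)/(\lambda+1-\varepsilon)\le1+1/T$. Iterating (17) backward in time, with $\lambda=\Lambda,\Lambda+1,\dots$, gives

$$Z_t\le(1+1/T)^tM_{\Lambda+t}h(x_0)\le\frac{3R^2}{2t},\qquad1\le t\le T.$$

Thus $Z_t\lesssim R^2/T$ and $\varepsilon Z_t\lesssim\Xi$ for $t_0\le t\le T$.

With $\lambda=\Lambda$, inequality (17) also gives $V_t/4\le(\Lambda+1)(Z_{t-1}-Z_t)+\varepsilon Z_t$. Therefore

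$$\sum_{t_0<t\le2t_0}V_t\lesssim T\Xi. \tag{18}$$

Summing (13) over $\Lambda$ rounds, with $p$ the proximal point of $Z_s$, gives

$$\sum_{s<t\le s+\Lambda}U_t\le\Lambda Z_s. \tag{19}$$

**Step 2: movement of the server model.** Let $1\le m\le\Lambda$, and sum (14) over $t_0<s\le2t_0$. For each $k\le m$, telescoping and (19) give $\sum_s(U_s-U_{s+k})\le\Lambda Z_{t_0}\lesssim T\Xi$. Together with (18), this shows that $\sum_s\|x_{s+m}-x_s\|^2\lesssim mT\Xi$. By (15), the summands are nonincreasing in $s$. Hence

$$\|x_{s+m}-x_s\|^2\lesssim m\Xi\qquad\text{for }s\ge2t_0\text{ and }1\le m\le\Lambda. \tag{20}$$

**Step 3: disagreement in the last rounds.** Fix $t\in[T-\Lambda,T]$, so that $t-\Lambda\ge2t_0$. Let

$$D=\max_{0\le k\le\Lambda}\|x_{t-k}-x_t\|,\qquad G=\nabla M_\Lambda h(x_t),\qquad p=x_t-\Lambda G.$$

By (20), $D^2\lesssim\Lambda\Xi$. By (1), $h(p)=Z_t-\Lambda\|G\|^2/2$. Averaging (13) over the rounds $t-\Lambda<j\le t$ gives

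$$\frac1\Lambda\sum_j\big(2W_j+V_j/2\big)\le2Z_t-\Lambda\|G\|^2+2D\|G\|+\frac{D^2}\Lambda.$$

Convexity of $M_\Lambda h$ gives $W_j\ge Z_j-\varepsilon Z_j\ge Z_t-D\|G\|-\varepsilon Z_j$. Since $4D\|G\|-\Lambda\|G\|^2\le4D^2/\Lambda$, it follows that

$$\frac1{2\Lambda}\sum_jV_j\le\frac{5D^2}\Lambda+2\varepsilon\max_jZ_j\lesssim\Xi.$$

Let $E_m=\frac1m\sum_{t-m<j\le t}e_j$. The last display shows that $\|E_\Lambda\|^2\lesssim\Xi$. For $m\le\Lambda/2$, the Cauchy–Schwarz inequality, (15) and (20) give

$$\|E_m-E_{2m}\|^2\le\frac1{4m}\sum_{t-2m<j\le t-m}\|e_{j+m}-e_j\|^2\le\frac{\|x_{t-m}-x_{t-2m}\|^2}{4m}\lesssim\Xi.$$

The triangle inequality over $m=1,2,4,\dots,\Lambda/2$ now yields

$$V_t=\|E_1\|^2\lesssim\Xi\log^2(2\Lambda),\qquad T-\Lambda\le t\le T. \tag{21}$$

**Step 4: the final local losses.** Let $\bar U_m=\frac1m\sum_{T-m<t\le T}U_t$. Inequality (14) with $s=T-m$ gives $\bar U_m\le U_{T-m}+V_{T-m}/2$. Since $(m+1)\bar U_{m+1}=m\bar U_m+U_{T-m}$, we obtain

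$$\bar U_m\le\bar U_{m+1}+\frac{V_{T-m}}{2(m+1)}.$$

Sum over $1\le m<\Lambda$. By (19), $\bar U_\Lambda\le Z_{T-\Lambda}$. Together with (21), this gives

$$U_T\lesssim R^2/T+\Xi\log^3(2\Lambda). \tag{22}$$

By (16), inequalities (21) and (22) imply $V_T\lesssim C_2R^2/T^{1+\theta}$ and $U_T\lesssim(1+C_2)R^2/T$. Substituting into (12) proves Theorem 1. □

**Proof of Corollary 1.** By (13), the distance from $x_t$ to each minimizer is nonincreasing. The sequence is therefore bounded, and by Theorem 1 its cluster points are minimizers. Hence it converges to a minimizer $x_\infty$. Apply Theorem 1 to the run that starts at round $\lfloor T/2\rfloor$, with $x^*=x_\infty$. This gives $T\big(f(x_T)-f(x^*)\big)=O\big(\|x_{\lfloor T/2\rfloor}-x_\infty\|^2\big)\to0$. □

## D Proof of Lemma 2

Let $a=\nabla A(x)$ and $g=\nabla(A+B)(x)$. Put $\beta_j=\ell_{q^j}'([x]_{j+1}/\rho-[x]_j)$ for $0\le j<n$, and $\beta_{-1}=\beta_n=0$. Then $0\le\beta_j\le q^j$ and

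$$[g]_j=[a]_j+\beta_{j-1}/\rho-\beta_j.$$

Fix $j$ with $\beta_j>0$. There are three cases.

- If $[x]_j<0$, then $[a]_j=0$. Hence $\beta_j\le|[g]_j|+\beta_{j-1}/\rho$.

- If $[x]_j\ge0$ and $[x]_{j+1}<c_{j+1}$, then $0<\rho\beta_j\le[x]_{j+1}=[a]_{j+1}\le[g]_{j+1}+\beta_{j+1}$.

- If $[x]_j\ge0$ and $[x]_{j+1}\ge c_{j+1}$, then
$$[g]_{j+1}\ge c_{j+1}-q^{j+1}=\frac{(\omega-1)b-\omega}\rho\,q^j\ge\frac{(\omega-1)b-\omega}\rho\,\beta_j.$$

Let $K_0=\max\{1,\rho/((\omega-1)b-\omega)\}$. Put $\iota(j)=j$ in the first case and $\iota(j)=j+1$ in the other two. In every case,

$$\beta_j\le K_0\big|[g]_{\iota(j)}\big|+(\beta_{j-1}+\beta_{j+1})/\rho.$$

The map $\iota$ is injective, because $[x]_{\iota(j)}$ is negative in the first case and positive in the others. Therefore $\|\beta\|\le K_0\|g\|+2\|\beta\|/\rho$. Combining this with $\|\nabla B(x)\|\le(1+1/\rho)\|\beta\|$ proves the lemma. □

## E Proof of Theorem 2

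In case 2, let $n\ge1$ be the least integer with $(\rho^2/b)^n\ge T$. In case 1, take $n=1$, $\rho=b=5$ and $\omega=2$, and choose $\mu\in(0,1]$ small enough that $1+2\mu K<\eta$ and $1+(\kappa-1)\mu\le\omega$.

**The clients.** Since $1+2\mu K<\eta$, there are positive rationals $\pi_1,\pi_2$ with

$$\pi_1+\pi_2=1,\qquad\pi_1\eta\ge1+\mu K,\qquad\pi_2\eta\ge\mu K.$$

Split the clients into two groups with these proportions. Put $\sigma=\pi_1\pi_2/(8\kappa\omega)$ and $\Gamma=\pi_1\tau/(2\sigma)$, and assign

$$f_i=\frac{\sigma L}{\pi_1\tau}\big(A+(1-\mu)B\big)\quad\text{in group 1},\qquad f_i=\frac{\sigma L}{\pi_2\tau}\,\mu B\quad\text{in group 2}.$$

Then $f=\frac{\sigma L}\tau(A+B)$, and we may take $x^*=0$. By Lemma 2, $\|\nabla f_i\|$ is at most $(1+\mu K)\|\nabla f\|/\pi_1$ in group 1 and at most $\mu K\|\nabla f\|/\pi_2$ in group 2. Thus Assumption 3 holds.

The function $A$ is $(\Gamma+1)$-smooth and $B$ is $3$-smooth. Hence $L_i=L$ is a valid smoothness constant in group 1, and $L_i=L/\kappa$ is valid in group 2. To make these constants exact, add a separate coordinate $z$ with loss $L_iz^2/2$ and initialize it at zero. This preserves Assumption 3, because $1/\pi_1\le\eta$. The new coordinate stays at zero, so we ignore it below.

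**The saturated region.** Let $\Omega$ be the set of points with

$$[x]_0\ge0,\qquad[x]_j\ge\omega\ \ (1\le j\le n),\qquad[x]_{j+1}/\rho-[x]_j\ge1\ \ (0\le j<n).$$

On $\Omega$, we have $\partial_jA=c_j$ for $j\ge1$, and

$$\partial_0B=-1,\qquad\partial_jB=-c_j/\omega\ \ (1\le j<n),\qquad\partial_nB=q^n/b.$$

A local step taken from a point of $\Omega$ changes the value $u$ of coordinate $0$ by

$$u\mapsto\frac u2+\frac{\sigma(1-\mu)}{\pi_1\tau}\quad\text{in group 1},\qquad u\mapsto u+\frac{\kappa\sigma\mu}{\pi_2\tau}\quad\text{in group 2}. \tag{23}$$

It changes each other coordinate by at most $1/\tau$, since $\sigma(\omega+1)/\pi_1\le1$ and $\kappa\sigma/\pi_2\le1$.

**The trajectory.** Define $\xi_0=0$ and $\xi_{j+1}=\rho(\xi_j+\omega+4)$. Start from

$$\bar x(0)=(\xi_0,\dots,\xi_{n-1},\ \xi_n+Tq^n).$$

We claim that, for $0\le t\le T$,

$$[\bar x(t)]_0\in[0,1],\qquad[\bar x(t)]_j=\xi_j\ \ (1\le j<n),\qquad[\bar x(t)]_n\ge\xi_n+(T-t)q^n. \tag{24}$$

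Suppose that (24) holds at some $t<T$. Induction over the local steps of the next round shows that coordinate $0$ stays in $[0,2]$, that every other coordinate moves by at most $1$, and that all local iterates therefore stay in $\Omega$.

For $j\ge1$, the round thus changes coordinate $j$ of the server model by

$$-\sigma\big(\partial_jA+(1+(\kappa-1)\mu)\,\partial_jB\big).$$

This is zero for $1\le j<n$, a range that is empty in case 1. For $j=n$, it is at least $-\sigma\omega q^n\ge-q^n$. For coordinate $0$, (23) gives

$$\kappa\sigma\mu\le[\bar x(t+1)]_0\le1-\pi_1/2+(1+\kappa)\sigma\le1.$$

This proves (24). It also shows that every $x\in\operatorname{conv}\{\bar x(1),\dots,\bar x(T)\}$ has $[x]_0\ge\sigma\mu$. Hence

$$f(x)-f(x^*)\ge\frac{\sigma L}\tau\cdot\frac\Gamma2[x]_0^2\ge\frac{\pi_1\sigma^2\mu^2}4\,L. \tag{25}$$

**The initial distance.** Since $\rho>2$, we have $\xi_j\le2(\omega+4)\rho^j$. Therefore $R\le4(\omega+4)\rho^n+Tq^n$.

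In case 1, this gives $R^2=O(T^2)$. In case 2, the choice of $n$ gives $Tq^n\le\rho^n$ and $(\rho^2/b)^{n-1}\le T$. Because $\rho^2=(\rho^2/b)^{1+\theta}$, we obtain

$$R^2\le(4\omega+17)^2\rho^{2n}\le(4\omega+17)^2\rho^2\,T^{1+\theta}.$$

Combining these bounds with (25) proves the theorem. Neither $N$ nor the constants depend on $L$, $T$ or $\tau$. □

## F Proof of Theorem 3

By Theorem 1, $\theta^*$ is at least every admissible exponent, so $\theta^*>0$. By Theorem 2, $\theta^*$ is at most every exponent listed there, because letting $\tau\to\infty$ makes the first term of (3) negligible. In particular, $\theta^*\le1$.

**Part 1.** Put $\chi=(\kappa-1)(\eta-1)/2$. The stated condition is equivalent to $\chi\le1$. If it holds, every $\theta\in(0,1)$ satisfies (2a), so $\theta^*=1$.

Suppose that $\chi>1$. Take $\omega=\min\{\kappa,2\}$ and $\mu=(\omega-1)/(\kappa-1)$. Fix $q\in(1/\chi,1)$ and set $b=q\rho$. For large $\rho$, condition (5) holds, and as $\rho\to\infty$,

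$$\mu K\to\frac{\mu}{(\omega-1)q}=\frac1{(\kappa-1)q}<\frac{\eta-1}2.$$

Theorem 2 therefore applies for some finite $\rho$. Since $b<\rho$, its exponent is less than $1$.

**Parts 2 and 3.** For $\kappa>1$, condition (2b) gives

$$\theta^*\ge\min\Big\{1,\ \frac{\log(\kappa/(\kappa-1))}{2\log\eta}\Big\}.$$

This proves both lower bounds, since $\log(\kappa/(\kappa-1))\ge1/\kappa$.

For the upper bounds, let $\eta\ge7$ and $\rho\ge5$, and take

$$\omega=\kappa,\qquad\mu=1,\qquad b=\frac{\kappa+6\rho/(\eta-1)}{\kappa-1}.$$

Then $K\le(\eta-1)/3$, so $1+2\mu K<\eta$. Whenever $b\le\rho$, Theorem 2 gives

$$\theta^*\le\frac{\log b}{2\log\rho-\log b}.$$

For fixed $\kappa$, choose $\rho=\eta/\log\eta$. As $\eta\to\infty$, we have $b\to\kappa/(\kappa-1)$ and $\log\rho/\log\eta\to1$. This proves Part 2.

For $\kappa\ge2$ and $\eta\ge9$, choose $\rho=\eta-1$. Then $b=1+7/(\kappa-1)\le8\le\rho$, and

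$$\theta^*\le\frac{\log b}{\log\rho}\le\frac{14}{\kappa\log(\eta-1)}\le\frac{15}{\kappa\log\eta}.$$

This proves Part 3. □
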